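# MAXIMIZATION OF THE FULL-INFORMATION LIKELIHOOD IN LARGE SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines, up to a constant factor, how many observations guarantee that the full-information maximum-likelihood estimate of a linear simultaneous-equations system is consistent and can be computed. The models considered are correctly specified and have strong instruments in every equation. Their disturbances are normal, with a well-conditioned covariance matrix that is left unrestricted in estimation.

Let there be $n$ variables and $T$ observations. If $T$ exceeds a large multiple of $n^2$, Newton's method started from two-stage least squares converges with high probability to the global maximum. If $T$ is a small multiple of $n^2$, there are models in which global maximization is inconsistent. There are also models in which no polynomial-time algorithm can approach the maximum unless NP = RP, although the data are drawn from the model itself. The local maximum reached by Newton's method escapes both difficulties. It is consistent whenever $T/n^{3/2}\to\infty$, and with high probability it is then the exact maximum of the likelihood under an upper bound on the residual covariance matrix.

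## 1. Introduction

The full-information maximum-likelihood (FIML) estimate of a simultaneous-equations system is defined as the highest point of a function that is not concave. Its computation was the motivating problem for the hill-climbing method of Goldfeld, Quandt and Trotter [7]. A method of that kind stops at the top of some hill. Three questions then remain: whether that hill is the highest, whether any practical method could find the highest, and whether the highest is the one we want.

For a fixed model and a growing sample, classical theory gives reassuring answers. We allow the number of variables $n$ to grow with the number of observations $T$, and keep everything else favorable. The model is correctly specified, the disturbances are normal with a well-conditioned covariance matrix, and all instruments are strong. The answers turn out to change when $T$ is of order $n^2$.

(i) If $T\ge C_0n^2$, Newton's method started from two-stage least squares converges quadratically, with high probability, to the unique global maximum.

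(ii) There are models with $n\le105\sqrt T$ in which a certain coefficient equals 1, while its value at every global or nearly global maximum tends in probability to 0.

(iii) For models with $n\le105\sqrt T$ and any fixed $\theta>0$, coming within $T^{1-\theta}$ of the largest log-likelihood is NP-hard under randomized reductions. The reduction chooses the model, but the data are an ordinary random sample from it.

(iv) If $T\ge C_0n^{3/2}$, Newton's method still converges with high probability to a local maximum near the truth. This is the highest point at which the residual covariance matrix is of moderate size.

Thus the cheap local calculation can be right when exhaustive search is wrong. The reason is that the likelihood may gain by giving one coefficient a false value which destroys the identification of many others. Those others are then free to fit noise.

Section 2 describes the estimators and earlier work. Statements (i) and (iv) are proved in Section 3, statement (ii) in Section 4, and statement (iii) in Section 5. The Appendix lists the facts about matrices that the proofs use.

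## 2. Alternative Methods of Estimation

Let $Y$ be a $T\times G$ matrix of endogenous variables and $Z$ a nonrandom $T\times K$ matrix of exogenous variables, of rank $K$. The model is

$$y_i=X_i\delta_i+u_i,\qquad i=1,\dots,G,\tag{2-1}$$

where $X_i$ consists of prescribed columns of $[Y\ Z]$ other than $y_i$. For a trial value $\delta=(\delta_1,\dots,\delta_G)$, let $U(\delta)$ be the matrix of residuals and $B=B(\delta)$ the matrix multiplying $Y$ in $U(\delta)$. When $B$ is nonsingular,

$$U(\delta)=(Y-Z\Pi)B,$$

where $\Pi=\Pi(\delta)$ is the implied reduced form. The model is *recursive* if $B$ is triangular for all $\delta$.

At the true value $\delta^o$ the matrix $B_o$ is nonsingular, and the rows of $U=U(\delta^o)$ are independent $N(0,\Sigma)$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\langle A,A_1\rangle=\operatorname{tr}A'A_1$.

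**Definition.** The model is *$\kappa$-regular* if the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$ and

$$\|(\mathbb EX_i)v\|^2\ge\kappa^{-1}\,\mathbb E\|X_iv\|^2\qquad\text{for all } i \text{ and } v.\tag{2-2}$$

Condition (2-2) says that the instruments explain at least a fraction $1/\kappa$ of every linear combination of the regressors of any one equation. We measure errors of estimation by

$$d(\delta,\tilde\delta)^2=\max_i\,(\delta_i-\tilde\delta_i)'\,\mathbb E(X_i'X_i/T)\,(\delta_i-\tilde\delta_i).$$

**Single-Equation Methods.** Put $\bar Z=Z(Z'Z/T)^{-1/2}$. Two-stage least squares minimizes $\|\bar Z'U(\delta)\|_F$, which is a linear least-squares problem. Limited-information maximum likelihood requires an eigenvalue calculation. For one equation with a number of instruments proportional to $T$, the likelihood method remains consistent while two-stage least squares in general does not [1]. Section 4 shows that with many equations the comparison between likelihood and least squares can go the other way.

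**The Full-Information Method.** Let $S(\delta)=U(\delta)'U(\delta)/T$. After maximization over an unrestricted $\Sigma$, the log-likelihood is, apart from a constant [9],

$$H(\delta)=T\log|\det B|-\tfrac T2\log\det S(\delta).\tag{2-3}$$

We set $H=-\infty$ when $B$ is singular. The supremum of $H$ need not be attained, so our negative results are stated for all points near the supremum in value.

A second form of (2-3) will be useful. Define the $K\times G$ matrix $\Delta=\Delta(\delta)$ by

$$\bar Z\Delta=Z\,(\Pi(\delta)-\Pi(\delta^o))\,B_o .$$

Its $i$th column is the discrepancy left when the trial reduced forms are substituted into the true $i$th equation. Put

$$\Xi=\bar Z'U/T,\qquad W=U'U/T-\Xi'\Xi,\qquad E=\Delta-\Xi .$$

The rows of $\Xi$ are independent $N(0,\Sigma/T)$. We have $U(\delta)B^{-1}B_o=U-\bar Z\Delta$, and the moment matrix of the right side is $W+E'E$. Hence

$$H(\delta)=\text{const}-\tfrac T2\Phi(\delta),\qquad \Phi(\delta)=\log\det(I+EW^{-1}E').\tag{2-4}$$

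For a fixed model, one Newton step from a suitable consistent estimate is asymptotically equivalent to FIML [12]. Lemma 2 below develops this idea with constants independent of the size of the system. Sargan [13] studied large systems, for which FIML in general requires $T\ge G+K$. Multiple maxima are known even for two seemingly unrelated regressions [4]. They can be enumerated algebraically in small models [2], and are usually associated with small samples or misspecification [3].

Inconsistency of maximum likelihood is classical in other settings. The examples of Neyman and Scott [11] have a bounded number of observations per parameter. Kraft and Le Cam [10] constructed families in which a consistent root coexists with an inconsistent maximum. In our example the model is the standard normal one, and the number of observations per coefficient tends to infinity in every equation.

Hardness theorems for related fitting problems, such as weighted rank-one approximation [6] and normal mixtures [14], use data chosen by an adversary. We know of no earlier proof that FIML is inconsistent or intractable on samples from regular models with $(G+K)/T\to0$.

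## 3. Restricted Maximization of the Likelihood Function

In this section the model is $\kappa$-regular, $n$ is any number with $n\ge G+K$, and

$$\epsilon=(n/T)^{1/2},\qquad \omega=n^{1/2}\epsilon^2=n^{3/2}/T,\qquad r=\epsilon+\omega .$$

Constants implied by $O(\cdot)$ depend only on $\kappa$. We assume $T\ge C_0n^{3/2}$, with $C_0=C_0(\kappa)$ large enough to make $r$ as small as the arguments require.

Let $\bar X=[U\Sigma^{-1/2}\ \ \bar Z]$ and $M=\bar X'\bar X/T$, so that $\mathbb EM=I$. For a $(G+K)\times G$ matrix $V$, let $V_1$ denote its first $G$ rows and $V_2$ the rest. Define $J$ by $J_1=I$, $J_2=0$. Since $[Y\ Z]$ equals $\bar X$ times a nonrandom invertible matrix, we may write

$$U(\delta)=\bar X(J+\Theta)\Sigma^{1/2}.$$

The map $\delta\mapsto\Theta$ is a nonrandom affine bijection onto a linear space $\mathcal L$, and it sends $\delta^o$ to 0. The $i$th column of $\Theta\Sigma^{1/2}$ gives the coordinates of $-X_i(\delta_i-\delta_i^o)$. Therefore $d(\delta,\tilde\delta)\le\kappa^{1/2}\|\Theta-\tilde\Theta\|$. Summing (2-2) over $i$ gives

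$$\|V_2\|_F^2\ge\mu\|V\|_F^2\quad\text{for }V\in\mathcal L,\qquad \mu=\kappa^{-3}.\tag{3-1}$$

Comparison of the coefficients of $U$ shows that $\det B=\det B_o\det(I+\Theta_1)$. Thus, up to a constant, $-H/T$ equals

$$f(\Theta)=\tfrac12\log\det(P'MP)-\log|\det J'P|,\qquad P=J+\Theta .\tag{3-2}$$

The lower left block of $M$ is $\Xi_0=\Xi\Sigma^{-1/2}$, whose entries are independent $N(0,1/T)$. Let $\Theta^a$ minimize $\|\Xi_0+\Theta_2\|_F$ on $\mathcal L$, and let $\Theta^b$ minimize $\|(\Xi_0+\Theta_2)\Sigma^{1/2}\|_F$ on $\mathcal L$. By (3-1), each is the image of $\Xi_0$ under a nonrandom linear map whose norm, with respect to $\|\cdot\|_F$, is $O(1)$. By (A-5) and (A-6), with probability at least $1-5e^{-n}$,

$$\|M-I\|,\ \|\Theta^a\|,\ \|\Theta^b\|=O(\epsilon).\tag{3-3}$$

We work on this event. On it $\|W-\Sigma\|=O(\epsilon)$, and the Frobenius norms of $\Xi_0,\Theta^a,\Theta^b$ are $O(n^{1/2}\epsilon)$.

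**Lemma 1.** There is an absolute constant $c_1\ge1$ such that, whenever $\|\Theta\|$ and $\|M-I\|$ are less than $1/2$,

$$|D^2f(\Theta)[V,\tilde V]-\langle V_2,\tilde V_2\rangle|\le c_1(\|\Theta\|+\|M-I\|)\,\|V\|_F\|\tilde V\|_F,\tag{3-4}$$

$$|D^3f(\Theta)[\bar V,V,\tilde V]|\le c_1\|\bar V\|\,\|V\|_F\|\tilde V\|_F .\tag{3-5}$$

**Proof.** With $\Omega=P'MP$, differentiation gives

$$Df[V]=\operatorname{tr}(\Omega^{-1}P'MV)-\operatorname{tr}((J'P)^{-1}J'V),$$

$$D^2f[V,V]=\operatorname{tr}(\Omega^{-1}V'MV)-\operatorname{tr}\big(\Omega^{-1}(P'MV+V'MP)\Omega^{-1}P'MV\big)+\operatorname{tr}\big(((J'P)^{-1}J'V)^2\big).$$

At $\Theta=0$, $M=I$ the last expression equals $\|V_2\|_F^2$. Each of its terms is the trace of a product containing $V$ twice. Such a trace is at most $\|V\|_F^2$ times the product of the spectral norms of the other factors.

On the stated region $\Omega\succeq I/8$ and $\|(J'P)^{-1}\|\le2$. The other factors are therefore bounded and Lipschitz in $(\Theta,M)$ for the spectral norm, with absolute constants. So $D^2f$, as a symmetric bilinear form for the Frobenius norm, is Lipschitz in the same sense. Both inequalities follow. ∎

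Put $\tau=\mu/(4c_1)$ and $\mathcal K=\{\Theta\in\mathcal L:\|\Theta\|\le\tau\}$. By (3-1), (3-3) and (3-4),

$$D^2f(\Theta)[V,V]\ge\tfrac\mu2\|V\|_F^2\qquad(\Theta\in\mathcal K,\ V\in\mathcal L).\tag{3-6}$$

**Lemma 2.** The restriction of $f$ to $\mathcal L$ has a stationary point $\hat\Theta$ with $\|\hat\Theta\|=O(r)$. The two-stage least-squares estimate $\Theta^{(0)}$ is unique and has $\|\Theta^{(0)}\|=O(r)$. The Newton iterates $\Theta^{(k)}$ starting from it remain in $\mathcal K$, and

$$\|\Theta^{(k)}-\hat\Theta\|_F\le\mu\,2^{-2^k}\qquad(k\ge1).$$

**Proof.** We have $Df(0)[V]=\langle\Xi_0M_{11}^{-1},V_2\rangle$, where $M_{11}$ is the upper left block of $M$. Integrating (3-4) from 0 to $\Theta^a$ gives, for $V\in\mathcal L$,

$$Df(\Theta^a)[V]=\langle\Xi_0+\Theta_2^a,V_2\rangle+O(\omega)\|V\|_F .$$

The first term vanishes by the definition of $\Theta^a$. By (3-6), the minimum of $f$ on $\mathcal K$ is therefore attained at a point $\hat\Theta$ with $\|\hat\Theta-\Theta^a\|_F=O(\omega)$. This point is interior to $\mathcal K$, and so is stationary.

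Two-stage least squares minimizes $\|(\Xi_0+\Xi_0\Theta_1+\Theta_2)\Sigma^{1/2}\|_F$. The linear map in this problem differs by $O(\epsilon)$ from $\Theta\mapsto\Theta_2\Sigma^{1/2}$, whose singular values on $\mathcal L$ lie between positive constants. Hence the solution is unique, and

$$\|\Theta^{(0)}-\Theta^b\|_F=O(\epsilon\|\Xi_0\|_F)=O(\omega).$$

Let $e_k=\Theta^{(k)}-\hat\Theta$. As long as $\Theta^{(k)}\in\mathcal K$, Taylor's formula gives

$$D^2f(\Theta^{(k)})[e_{k+1},V]=\int_0^1s\,D^3f(\hat\Theta+se_k)[e_k,e_k,V]\,ds\qquad(V\in\mathcal L).\tag{3-7}$$

Write $e_0=g+h$ with $g=\Theta^b-\Theta^a$, so that $\|g\|=O(\epsilon)$ and $\|h\|_F=O(\omega)$. By symmetry and (3-5),

$$D^3f[e_0,e_0,V]=D^3f[g,g+2h,V]+D^3f[h,h,V]=O(\omega)\|V\|_F .$$

Thus $\|e_1\|_F=O(\omega)$. We may assume that $\|\hat\Theta\|\le\tau/2$ and $\|e_1\|_F\le\tau/2$. For $k\ge1$, (3-5)–(3-7) give $\|e_{k+1}\|_F\le(c_1/\mu)\|e_k\|_F^2$. By induction the iterates stay in $\mathcal K$ and $(c_1/\mu)\|e_k\|_F\le2^{-2^k}$. ∎

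The next lemma compares $\hat\Theta$ with points far outside the region where $f$ is convex.

**Lemma 3.** There is $c=c(\kappa)>0$ such that $f(\Theta)>f(\hat\Theta)$ for every $\Theta\ne\hat\Theta$ in $\mathcal L$ with $\|P'MP\|\le c/r^2$.

**Proof.** We may suppose that $J'P$ is nonsingular. We first center the coordinates at $\hat\Theta$. Let $\hat P=J+\hat\Theta$ and $\hat\Omega=\hat P'M\hat P$. The matrix $M^{1/2}\hat P\hat\Omega^{-1/2}$ has orthonormal columns and is within $O(r)$ of $J$. Complete it to an orthogonal matrix $R$ with $\|R-I\|=O(r)$, and define $V$ by

$$J+V=R'M^{1/2}P\hat\Omega^{-1/2}.$$

Then $V=R'M^{1/2}(\Theta-\hat\Theta)\hat\Omega^{-1/2}$, and (3-1) implies

$$\|V\|_F\le2\mu^{-1/2}\|V_2\|_F.\tag{3-8}$$

The matrix $J'M^{-1/2}R$ is within $O(r)$ of $J'$. It is therefore an invertible matrix times $[I\ \ F']$, where $\|F\|=O(r)$. Consequently

$$f(\Theta)-f(\hat\Theta)=\tfrac12\log\det\big((J+V)'(J+V)\big)-\log|\det(I+V_1+F'V_2)| .$$

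The derivative of the right side at 0 in the direction $V$ is $-\operatorname{tr}F'V_2$. Stationarity thus gives $\operatorname{tr}F'V_2=0$.

Take the polar decomposition $J+V=QL$, with $Q'Q=I$ and $L$ positive definite, and put $s=\|Q_2\|_F$. By (A-2) and $\|Q_1\|_F^2=G-s^2$,

$$\begin{aligned}f(\Theta)-f(\hat\Theta)&=-\log|\det(Q_1+F'Q_2)|\\&\ge\tfrac12\big(G-\|Q_1+F'Q_2\|_F^2\big)\\&\ge\tfrac12(1-\|F\|^2)s^2-\operatorname{tr}(F'Q_2Q_1').\end{aligned}$$

Since $V_2=Q_2L$, the last trace equals $\operatorname{tr}(F'Q_2(Q_1'-L))$. The polar factor is the nearest matrix with orthonormal columns, so

$$\|L-I\|_F=\|J+V-Q\|_F\le\|V\|_F,\qquad \|Q-J\|_F\le2\|V\|_F.$$

Hence, by (3-8),

$$\|Q_1'-L\|_F\le3\|V\|_F\le6\mu^{-1/2}\|L\|\,s .$$

It follows that

$$f(\Theta)-f(\hat\Theta)\ge s^2\big(\tfrac12-O(r^2)-O(r)\|L\|\big).$$

Finally $\|L\|^2\le2\|P'MP\|$, and $s>0$ by (3-8). The right side is therefore positive if $c$ is small. ∎

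**Theorem 1.** For every $\kappa$ there are constants $C_0$ and $C$ with the following property. Let a $\kappa$-regular model have $G+K\le n$ and $T\ge C_0n^{3/2}$, and put $r=(n/T)^{1/2}+n^{3/2}/T$. Then with probability at least $1-5e^{-n}$:

(a) Newton's method started from the two-stage least-squares estimate $\delta^{(0)}$ converges to a strict local maximum $\hat\delta$ of $H$, with $d(\delta^{(k)},\hat\delta)\le2^{-2^k}$ for $k\ge1$. Both $d(\delta^{(0)},\delta^o)$ and $d(\hat\delta,\delta^o)$ are at most $Cr$.

(b) For every $\rho$ in the nonempty interval $[2\kappa,\,1/(Cr^2)]$, the point $\hat\delta$ is the unique maximum of $H$ subject to $\|S(\delta)\|\le\rho$.

(c) If also $T\ge C_0n^2$, then $\hat\delta$ is the unique global maximum of $H$.

**Proof.** Newton's method is invariant under affine changes of variable, so (a) follows from Lemma 2 and (3-6). Since $S(\delta)=\Sigma^{1/2}P'MP\Sigma^{1/2}$, we have $\|S(\hat\delta)\|\le2\kappa$, and (b) follows from Lemma 3.

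For (c), suppose that $H(\delta)\ge H(\delta^o)$. By (2-4) and (A-2),

$$\log(1+\operatorname{tr}EW^{-1}E')\le\Phi(\delta^o)\le\operatorname{tr}\Xi W^{-1}\Xi'=O(n^2/T).$$

Thus $\|\Delta\|_F=O(n/\sqrt T)$. The identity $U(\delta)B^{-1}B_o=U-\bar Z\Delta$ gives $\Theta_2=-\Delta\Sigma^{-1/2}(I+\Theta_1)$. By (3-1),

$$\mu^{1/2}\|\Theta\|_F\le\kappa^{1/2}\|\Delta\|_F\,(1+\|\Theta\|_F).$$

For large $C_0$ this forces $\Theta\in\mathcal K$, where $\hat\Theta$ is the unique minimum of $f$. ∎

The Hessian of $H$ is negative definite at every iterate in (a). Each step is therefore the one that the method of [7] takes when its region is large enough and no stretching is used. Part (b) is similar in spirit to Hathaway's restriction on the variances in a normal mixture [8].

## 4. A Model in Which the Highest Hill Is the Wrong One

Let $m=\lceil\sqrt T\rceil$. The exogenous variables are a column $z_0$, a block $Z_1$ of $m$ columns, a block $Z_2$ of $100m$ columns, and columns $\zeta_1,\dots,\zeta_N$. We require only that $Z'Z=TI$. The endogenous variables are a column $y_0$, three blocks $Y_1,Y_2,Y_3$ of $m$ columns each, and columns $v_j,w_j$ for $j=1,\dots,N$. Table 1 gives the equations. Its last two lines are needed only in Section 5, and are absent when $N=0$.

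**TABLE 1. The Model**

| Equations | True coefficients |
|---|---|
| $y_0=\gamma z_0+u_0$ | $\gamma=1$ |
| $Y_1=y_0\alpha'+Z_1\Gamma+U_1$ | $\alpha=\mathbf 1,\ \Gamma=0$ |
| $Y_2=Z_1R+Z_2Q+U_2$ | $R=I,\ Q=0$ |
| $Y_3=Y_1D_\beta+Y_2\Lambda+U_3$ | $\beta=0,\ \Lambda=0$ |
| $v_j=a_jy_0+b_j\zeta_j+u_{vj}$ | $a_j=1,\ b_j=\eta$ |
| $w_j=c_jv_j+u_{wj}$ | $c_j=0$ |

Here $D_\beta=\operatorname{diag}(\beta_1,\dots,\beta_m)$, $\mathbf 1$ is a vector of ones, and $0\le\eta\le1$. We call the equations for $y_0,v_j,w_j$ the *core*. Their disturbances have covariance matrix $\Sigma_c$. All other disturbances are standard normal, independent of one another and of the core.

We let $T\to\infty$ with $N=o(m)$ and $\|\Sigma_c-I\|\to0$. The system is recursive, and eventually $G+K=104m+3N+2\le105\sqrt T$.

It is also eventually 4-regular. Suppose first that $\Sigma=I$. A combination $s\,y_{1i}+Y_2q$ of the regressors of an equation for $Y_3$ has explained mean square $s^2+\|q\|^2$ and unexplained variance $2s^2+\|q\|^2$. In the other equations, too, the unexplained part is at most twice the explained part. If $\Sigma\preceq\frac32I$ the factor is at most three, which gives (2-2).

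Substitution of the trial reduced forms into the true equations gives Table 2. In the row for $\zeta_j$, the last two entries occur only in the columns with the same index $j$.

**TABLE 2. The Matrix $\Delta$**

| | $y_0$ | $Y_1$ | $Y_2$ | $Y_3$ | $v_j$ | $w_j$ |
|---|---|---|---|---|---|---|
| $z_0$ | $\gamma-1$ | $\gamma(\alpha-\mathbf 1)'$ | 0 | $\gamma\alpha'D_\beta$ | $\gamma(a_j-1)$ | $\gamma a_jc_j$ |
| $Z_1$ | 0 | $\Gamma$ | $R-I$ | $\Gamma D_\beta+R\Lambda$ | 0 | 0 |
| $Z_2$ | 0 | 0 | $Q$ | $Q\Lambda$ | 0 | 0 |
| $\zeta_j$ | 0 | 0 | 0 | 0 | $b_j-\eta$ | $b_jc_j$ |

The table shows the mechanism. The row $z_0$ keeps $\beta$ small, and the rows $Z_1$ then keep $\Lambda$ small. Setting $\gamma=0$ costs only a bounded amount in $\Phi$, but it releases $\beta$. Once $\beta$ is large, a very small $\Gamma$ can offset $R\Lambda$, and all $m^2$ entries of $\Lambda$ are released in turn.

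Write $\Xi_{kl}$, $\Delta_{kl}$, $E_{kl}$ for the blocks in rows $Z_k$ and columns $Y_l$. The six blocks $\Xi_{kl}$ have independent $N(0,1/T)$ entries. By (A-5) and the law of large numbers, with probability tending to one,

$$\|\Xi\|,\ \|W-\Sigma\|=O(m^{-1/2}),\qquad\|\Xi_{1l}\|_F^2=1+o(1),\qquad\|\Xi_{2l}\|_F^2=100+o(1).\tag{4-1}$$

The part of $\Xi$ outside these blocks lies in $O(N+1)$ rows and columns. Its Frobenius norm is therefore $O(((N+1)/m)^{1/2})$. The statements about $\Phi$ below hold on an event whose probability tends to one. Implied constants are absolute, and all estimates are uniform in $\delta$.

**Lemma 4.** $\inf\Phi\le197.5+o(1)$.

**Proof.** Write $\Xi_{22}=FL$, where $F$ has $m$ orthonormal columns. By (A-5), the least singular value of $L$ is at least $(9-o(1))(m/T)^{1/2}$. The $m\times m$ matrix $F'\Xi_{23}$ has independent $N(0,1/T)$ entries. Its squared Frobenius norm is $1+o(1)$, and its spectral norm is at most $(2+o(1))(m/T)^{1/2}$. Hence, by (A-1),

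$$\|\Xi_{22}'\Xi_{23}\|_*\ge\frac{\|F'\Xi_{23}\|_*}{\|L^{-1}\|}\ge\frac{\|F'\Xi_{23}\|_F^2}{\|L^{-1}\|\,\|F'\Xi_{23}\|}\ge4.5-o(1).$$

Choose an orthogonal $\Lambda$ with $\langle\Xi_{22}\Lambda,\Xi_{23}\rangle=\|\Xi_{22}'\Xi_{23}\|_*$, and set

$$\gamma=0,\quad Q=\tfrac12(\Xi_{22}+\Xi_{23}\Lambda'),\quad R=I+\Xi_{12},\quad\beta=m\mathbf 1,\quad\Gamma=(\Xi_{13}-R\Lambda)/m .$$

Give the remaining coefficients their true values. Then $E_{12}=E_{13}=0$. Since $\|\Gamma\|_F=o(1)$, we have $\|E_{11}\|_F^2=1+o(1)$. Also $\|E_{21}\|_F^2=100+o(1)$, and

$$\|E_{22}\|_F^2+\|E_{23}\|_F^2=\tfrac12\|\Xi_{22}\Lambda-\Xi_{23}\|_F^2\le95.5+o(1).$$

Outside the six blocks, the only nonzero entry of $\Delta$ is $\gamma-1=-1$. Thus $\|E\|_F^2\le197.5+o(1)$. Since $\|W-I\|=o(1)$, the result follows from (A-2). ∎

**Lemma 5.** If $\Phi(\delta)\le199.6$, then $\|\Delta\|_F=O(1)$ and $\gamma=O(m^{-1/2})$.

**Proof.** By (A-2), $\|E\|_F=O(1)$, and hence $\|\Delta\|_F=O(1)$. Suppose $\gamma\ne0$ and put $g=1+1/|\gamma|$. We first show that

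$$\|Q\Lambda\|_*=O(g).\tag{4-2}$$

The first row of Table 2 gives $\|\alpha-\mathbf 1\|=O(g)$ and $\|D_\beta\alpha\|=O(g)$. Thus $\alpha_i<1/2$ for only $O(g^2)$ indices. Let $D_0$ be $D_\beta$ with the entries at those indices replaced by zero. Then $\|D_0\|=O(g)$.

Since $\|R-I\|_F=O(1)$, only $O(1)$ singular values of $R-I$ exceed $1/2$. Removing them gives a matrix $R_0$ with $\|R_0-I\|\le1/2$ and $\operatorname{rank}(R-R_0)=O(1)$. Now

$$R_0\Lambda=(\Delta_{13}-\Gamma D_0)-\Gamma(D_\beta-D_0)-(R-R_0)\Lambda .$$

Hence $\Lambda=\Lambda_0+\Lambda_1$, where $\Lambda_0=R_0^{-1}(\Delta_{13}-\Gamma D_0)$ has Frobenius norm $O(g)$ and $\Lambda_1$ has rank $O(g^2)$. If $P$ is the orthogonal projection on the row space of $\Lambda_1$, then

$$Q\Lambda=Q\Lambda P+Q\Lambda_0(I-P).$$

Both $Q$ and $Q\Lambda$ are blocks of $\Delta$, so both have bounded Frobenius norm. Applying (A-1) to each term proves (4-2).

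Next use the singular value decomposition to write $E=E^-+E^+$, where $E^-$ contains the singular values not exceeding $m^{-1/4}$. Then

$$\Phi(\delta)\ge\|E^-\|_F^2-o(1),\qquad\|E^+\|_*\le m^{1/4}\|E\|_F^2=O(m^{1/4}).$$

Let $\Xi^*$ agree with $\Xi$ in the blocks $(2,1)$ and $(2,3)$ and vanish elsewhere. By (4-1), $\|\Xi^*\|=O(m^{-1/2})$ and $\|\Xi^*\|_F^2=200+o(1)$. In particular $\langle E^+,\Xi^*\rangle=o(1)$. By Table 2,

$$-\langle E,\Xi^*\rangle=\|\Xi^*\|_F^2-\langle Q\Lambda,\Xi_{23}\rangle .$$

Using $\|E^-\|_F^2\ge-2\langle E^-,\Xi^*\rangle-\|\Xi^*\|_F^2$ and then (4-2), we obtain

$$\Phi(\delta)\ge200-2\langle Q\Lambda,\Xi_{23}\rangle-o(1)\ge200-O(gm^{-1/2})-o(1).$$

As $\Phi(\delta)\le199.6$, the number $g$ is at least a positive constant times $m^{1/2}$. This is the assertion about $\gamma$. ∎

**Theorem 2.** Take the model of Table 1 with $N=0$ and $\Sigma=I$. For large $T$ it is recursive and 4-regular, has at most $105\sqrt T$ variables, and has all true coefficients equal to 0 or 1. There is an absolute constant $C$ such that, with probability tending to one as $T\to\infty$:

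(a) Every $\delta$ with $H(\delta)\ge\sup H-T$ has $|\gamma|\le CT^{-1/4}$, although the true value of $\gamma$ is 1.

(b) The two-stage least-squares estimate and the local maximum $\hat\delta$ of Theorem 1 both have $|\gamma-1|\le CT^{-1/4}$.

**Proof.** By (2-4) and Lemma 4, a point as in (a) has $\Phi(\delta)\le199.5+o(1)$, so Lemma 5 applies. For (b), use Theorem 1 with $n=105\sqrt T$. Then $r=O(T^{-1/4})$, and $|\gamma-1|\le d(\delta,\delta^o)$. ∎

In particular, the likelihood-ratio statistic for the single true restriction $\gamma=1$ is at least $2T$ with probability tending to one.

## 5. The Cost of Reaching the Highest Hill

Lemma 5 forces any global method to set $\gamma$ near zero. This also removes the strong identification of the coefficients $c_j$. We choose $\Sigma_c$ so that fitting them becomes a combinatorial problem. As in [6], the difficulty comes from rank-one approximation in a weighted norm.

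Let $A$ be the adjacency matrix of a simple graph with $N$ vertices, and put $\eta=N^{-4}$. For $s\in\{\pm\frac12\}^N$, the number $s'As$ is half the number of edges minus the size of the cut defined by $s$. Let $v^*\le0$ be its minimum, and put $g^*=N+\eta v^*$.

For vectors $h=(h_0,h_v,h_w)$ indexed by the core equations, define $\Sigma_c$ by

$$h'\Sigma_c^{-1}h=h_0^2+h_v'(I+\eta A)h_v+\|h_w+\sqrt2\,\eta h_0\mathbf 1\|^2.\tag{5-1}$$

Then $\|\Sigma_c-I\|\to0$ as $N\to\infty$. The results of Section 4 apply if also $N=o(m)$, as we now assume.

To any $\delta$ we attach the singular $2\times2$ matrices

$$V_j=\begin{pmatrix}p_j&x_j\\t_j&q_j\end{pmatrix}=\frac1\eta\begin{pmatrix}\gamma a_j/\sqrt2\\b_j\end{pmatrix}\begin{pmatrix}c_j&1\end{pmatrix},\qquad j=1,\dots,N,$$

and the number

$$g(\delta)=\sum_j\|V_j-I\|_F^2+\eta\,x'Ax .$$

**Lemma 6.** Let $\bar x_j$ be the point of $[-\frac12,\frac12]$ nearest to $x_j$. For $N\ge2$,

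$$g(\delta)\ge N+\eta\,\bar x'A\bar x-\tfrac12\eta^2N^3 .$$

**Proof.** Omit the index $j$. Since $pq=xt$,

$$\|V\|_F^2=(p+q)^2+(x-t)^2=(p-q)^2+(x+t)^2 .$$

Hence $\|V-I\|_F^2=1+\lambda^2$, where $\lambda\ge0$ and $\lambda^2=(p+q-1)^2+(x-t)^2$. Moreover $|x+t|\le\|V\|_F\le1+\lambda$ and $|x-t|\le\lambda$. Thus $|x|\le\frac12+\lambda$.

Restoring the index, put $\ell^2=\sum_j\lambda_j^2$. Then $\|x-\bar x\|\le\ell$. Since $\|A\|\le N$ and $\|\bar x\|\le\frac12N^{1/2}$,

$$g(\delta)\ge N+\eta\,\bar x'A\bar x+(1-\eta N)\ell^2-\eta N^{3/2}\ell .$$

Use $\eta N\le\frac12$ and minimize over $\ell$. ∎

**Lemma 7.** If $\Phi(\delta)\le\inf\Phi+\nu$ with $\nu\le2$, then

$$\log(1+\eta^2g(\delta))\le\eta^2g^*+\nu+O((N/m)^{1/2}).$$

**Proof.** By Lemmas 4 and 5, $\|\Delta\|_F=O(1)$ and $\gamma=O(m^{-1/2})$. Consider the submatrix of $\Delta$ in the rows $z_0,\zeta_j$ and the core columns. In Frobenius norm it is within $O((N/m)^{1/2})$ of the matrix $\bar\Delta$ with rows

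$$(-1,\ \sqrt2\,\eta x',\ \sqrt2\,\eta p')\qquad\text{and}\qquad(0,\ \eta(q_j-1)e_j',\ \eta t_je_j'),$$

where $e_j$ is the $j$th coordinate vector. Put $\phi(\delta)=\log\det(I+\bar\Delta\Sigma_c^{-1}\bar\Delta')$.

Let $D=\operatorname{diag}(\sqrt2,1,\dots,1)$ and $L=(I+\eta A)^{1/2}$. Let $F$ have the rows $(x'L,\ (p-\mathbf 1)')$ and $((q_j-1)e_j'L,\ t_je_j')$. By (5-1),

$$I+\bar\Delta\Sigma_c^{-1}\bar\Delta'=D(I+\eta^2FF')D .$$

The diagonal of $A$ is zero, so $\|F\|_F^2=g(\delta)$. Therefore (A-2) gives

$$\log(1+\eta^2g(\delta))\le\phi(\delta)-\log2\le\eta^2g(\delta).\tag{5-2}$$

These two inequalities hold at every parameter value.

We now separate the core from the rest of the system. Let $E_c$ consist of the rows $z_0,\zeta_j$ of $E$, and $E_d$ of the rows $Z_1,Z_2$. With $W_d=W+E_d'E_d$,

$$\Phi=\Phi_d+\Psi,\qquad\Phi_d=\log\frac{\det W_d}{\det W},\qquad\Psi=\log\det(I+E_cW_d^{-1}E_c').$$

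By Table 2, $\Phi_d$ does not depend on the core coefficients $\gamma,a_j,b_j,c_j$. The core columns of $E_d$ consist entirely of entries of $-\Xi$. The core principal submatrix of $W_d$ is therefore within $O(m^{-1/2})$ of $\Sigma_c$ in spectral norm. By (A-4), followed by (A-3),

$$\Psi(\delta)\ge\phi(\delta)-O((N/m)^{1/2}).\tag{5-3}$$

Let $s$ attain $v^*$. Form $\tilde\delta$ from $\delta$ by changing only the core coefficients, to

$$\tilde\gamma\ne0,\qquad\tilde a_j=\sqrt2\,\eta s_j/\tilde\gamma,\qquad\tilde b_j=\eta/2,\qquad\tilde c_j=2s_j .$$

Each $V_j$ then has diagonal entries $\frac12$ and off-diagonal entries $s_j$, so $g(\tilde\delta)=g^*$. As $\tilde\gamma\to0$, the rows $z_0,\zeta_j$ of $\Delta(\tilde\delta)$ tend to $\bar\Delta(\tilde\delta)$ in the core columns and to zero elsewhere. Since $W_d\succeq W$ and $\Sigma$ is block diagonal, (A-3) and (5-2) give

$$\limsup_{\tilde\gamma\to0}\Psi(\tilde\delta)\le\log2+\eta^2g^*+O((N/m)^{1/2}).\tag{5-4}$$

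The points $\delta$ and $\tilde\delta$ have the same $\Phi_d$, so the hypothesis implies $\Psi(\delta)\le\Psi(\tilde\delta)+\nu$. Combining (5-2), (5-3) and (5-4) completes the proof. ∎

In the next theorem an algorithm is given $Z$ and the list of regressors of each equation. It may read polynomially many leading binary digits of each entry of $Y$, and it returns a rational vector.

**Theorem 3.** Fix $\theta>0$. Suppose a randomized algorithm runs in time polynomial in $T$ and has the following property. For every recursive 4-regular model with $G+K\le105\sqrt T$, with $Z'Z=TI$ and with all entries of $Z$ equal to $\pm1$, it returns a point satisfying

$$H(\delta)\ge\sup H-T^{1-\theta}$$

with probability at least $2/3$ when $Y$ is drawn from that model. Then NP = RP.

**Proof.** Take a graph with $N$ vertices, $N$ large. Let $k=\max(60,\lceil15/\theta\rceil)$, and let $T$ be the least power of two with $T\ge N^k$. Form the model of Table 1 with covariance (5-1), taking for $Z$ distinct columns of the Sylvester–Hadamard matrix of order $T$. This model meets the conditions of the theorem.

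Draw $Y$ from the model and run the algorithm. The required digits of this normal sample can be generated in polynomial time, with an error in distribution that tends to zero in total variation. With probability at least $2/3-o(1)$, the algorithm succeeds and Lemma 7 applies with $\nu=2T^{-\theta}\le2N^{-15}$.

Since $(N/m)^{1/2}\le N^{-29/2}$, for large $N$ we have

$$\log(1+\eta^2g(\delta))\le y,\qquad y=\eta^2g^*+N^{-14}\le2N^{-7}.$$

Thus $\eta^2g(\delta)\le y+y^2$, and so $g(\delta)\le g^*+5N^{-6}$. By Lemma 6,

$$\bar x'A\bar x\le v^*+5N^{-2}+\tfrac12N^{-1}<v^*+1 .$$

The function $\bar x'A\bar x$ is affine in each coordinate. We can therefore move the coordinates one at a time to $\pm\frac12$ without increasing it. Its values on $\{\pm\frac12\}^N$ differ by integers, so the resulting vector defines a maximum cut.

We have found a maximum cut in polynomial time with probability at least $1/2$. The size of a cut can be checked, and the corresponding decision problem is NP-complete [5]. Hence NP = RP. ∎

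The exponent in Theorem 3 cannot be raised above 1. Indeed $\Phi\ge0$, while $\Phi(\hat\delta)\le\Phi(\delta^o)=O(n^2/T)$. In these models the local maximum of Theorem 1 is therefore within $O(T)$ of the supremum.

For each $\kappa\ge4$, Theorems 1–3 show that $n^2$ is the exact order of sample size at which unrestricted FIML becomes reliable throughout the class of $\kappa$-regular models. They do not say that failure is typical below that size. Our examples are specially constructed and have of order $n$ regressors in most equations, and no effort has been made to reduce the constants. We also do not know whether the exponent $3/2$ in Theorem 1 can be lowered.

## APPENDIX

We collect here the standard facts used above. For matrices of compatible sizes,

$$|\langle A,B\rangle|\le\|A\|\,\|B\|_*,\qquad\|AB\|_*\le\|A\|_F\|B\|_F,\qquad\|A\|_*\le(\operatorname{rank}A)^{1/2}\|A\|_F .\tag{A-1}$$

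If $A=QL$ is the polar decomposition of a matrix of full column rank, then $Q$ minimizes $\|A-Q\|_F$ among matrices with orthonormal columns, and $\langle Q,A\rangle=\|A\|_*$.

For positive semidefinite $A$, consideration of the eigenvalues gives

$$\log(1+\operatorname{tr}A)\le\log\det(I+A)\le\operatorname{tr}A .\tag{A-2}$$

The second inequality needs only that $I+A$ be positive definite.

On positive semidefinite matrices the function $\log\det(I+A)$ is increasing. Its gradient has spectral norm at most 1, so it is 1-Lipschitz for the nuclear norm. Suppose $E,\tilde E$ have bounded Frobenius norms and the symmetric matrices $W,\tilde W$ have eigenvalues in $[\frac12,2]$. Then by (A-1),

$$\big|\log\det(I+EW^{-1}E')-\log\det(I+\tilde E\tilde W^{-1}\tilde E')\big|=O\big(\|E-\tilde E\|_F+\|W-\tilde W\|\big).\tag{A-3}$$

Let $W_{cc}$ be a principal submatrix of a positive definite $W$, and $x_c$ the corresponding part of $x$. Restricting $y$ in the formula $x'W^{-1}x=\max_y(2x'y-y'Wy)$ shows that

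$$x'W^{-1}x\ge x_c'W_{cc}^{-1}x_c .\tag{A-4}$$

Let $A$ be a $k\times l$ matrix of independent standard normal variables, with $k\ge l$. With probability at least $1-2e^{-t^2/2}$, every singular value $s$ of $A$ satisfies [15, Corollary 5.35]

$$\sqrt k-\sqrt l-t\le s\le\sqrt k+\sqrt l+t .\tag{A-5}$$

Finally, let $A$ have at most $n$ rows and at most $n$ columns, with jointly normal entries of mean zero. Suppose $u'Av$ has variance at most $\sigma^2$ for all unit vectors $u,v$. Then

$$\Pr\{\|A\|>8\sigma\sqrt n\}\le e^{-n}.\tag{A-6}$$

To see this, take $\frac14$-nets of the two unit spheres, each with at most $9^n$ points. The norm $\|A\|$ is at most twice the maximum of $u'Av$ over the nets. Each such term exceeds $4\sigma\sqrt n$ with probability at most $e^{-8n}$.
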